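# A dichotomy for strong convergence of the double projection algorithm for monotone variational inequalities on separable convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a reflexive Banach space, a strongly convex Bregman function satisfying the hypotheses of Zheng's double projection algorithm, a separable closed convex set $C$, and a point $x^*\in C$. Consider the monotone operators that are uniformly continuous on bounded sets and whose variational inequality on $C$ has $x^*$ as its only solution. If weak convergence to $x^*$ within $C$ implies strong convergence, the algorithm converges strongly for all these operators. In every other case we construct one of them, the derivative of a convex function, for which strong convergence fails from *every* starting point other than $x^*$ and for all parameters. Consequently, Zheng's strong convergence theorem fails on every separable closed convex set that is not boundedly compact. The same function defeats the Bregman proximal point method with bounded steps.

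**MSC:** 90C25; 47J20; 46B20

**Keywords:** Variational inequalities; Banach spaces; Double projection algorithm; Point of continuity; Strong convergence

## 1 Introduction

Throughout, $\mathbb B$ is a real reflexive Banach space with dual $\mathbb B^*$, and $C\subset\mathbb B$ is nonempty, closed and convex. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Given $T:\mathbb B\to\mathbb B^*$, the problem $VI(T,C)$ asks for $x^*\in C$ with

$$\langle T(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in C.\tag{1}$$

Its solution set is $S$. The dual solution set $S_D$ consists of the $x\in C$ with $\langle T(v),v-x\rangle\ge0$ for all $v\in C$. By Minty's lemma, $S=S_D$ when $T$ is continuous and monotone.

The double projection method of Solodov and Svaiter [1] finds a separating half-space by a line search and projects the iterate onto its intersection with $C$. Ye and He [2] studied a version that retains all earlier half-spaces. In Banach spaces, Iusem and Nasri [3] proved weak convergence of a related Bregman method, and Mashreghi and Nasri [4] forced strong convergence by modifying the iteration.

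Zheng [5, Theorem 4.3] asserts that the Bregman version of [1] converges strongly without modification, provided that $T$ is quasimonotone and uniformly continuous on bounded sets and $S_D\ne\emptyset$. The proof treats $\langle g'(x^k),x^*-x^k\rangle$ as tending to zero when $x^k\rightharpoonup x^*$. For $g=\frac12\|\cdot\|^2$ and an orthonormal sequence, however, this quantity equals $-1$. We ask how much of the assertion survives.

Failures of strong convergence go back to Genel and Lindenstrauss [6], Baillon [7], Güler [8] and Hundal [9]; see also [10]. Recent examples concern Cesàro means [11, 12], the Douglas–Rachford algorithm [13] and FISTA [14]. These examples are set in Hilbert space, and any constraint sets in them are designed for the purpose. They exhibit particular bad orbits; in [12], these start on the generating rays of a cone.

Here the space, the Bregman function, the feasible set and the solution are all prescribed, and we construct only the operator. For separable $C$ we prove that strong convergence can be guaranteed for monotone problems with unique solution $x^*$ exactly when it already follows from weak convergence in $C$. Otherwise, one convex function makes every nontrivial run fail (Theorem 4.2). For example, on the $\ell_1$-ball in $\ell_2$ the guarantee holds exactly when $\|x^*\|_1=1$. Under the constraint $|x|\le1$ in $L^2[0,1]$, it holds exactly at bang-bang solutions.

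We use several earlier ideas. Slow rotation through infinitely many directions comes from [7, 9]. Building a convex function from nested convex sets is a familiar device; see [15]. Our way of excluding all convergent orbits was suggested by Yorke's differential equation without solutions [16]. Lemma 2.4 adapts the Ramsey argument of Brunel and Sucheston [17]. The additional difficulties are that Bregman projections need not be nonexpansive, and that $C$ need not contain any noncompact set that is conical near $x^*$.

## 2 Preliminaries

For a differentiable $g:\mathbb B\to\mathbb R$, the Bregman distance is

$$D(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle.$$

We always impose the hypotheses of [5]:

- (H1) Each $D(x,\cdot)$ has bounded level sets.
- (H2) $D(x,y)\ge\alpha\|x-y\|^2$ for some $\alpha>0$ and all $x,y$.
- (H3) $g'$ is uniformly continuous on bounded sets.
- (H4) $g'$ is surjective.
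- (H5) $(g')^{-1}$ is uniformly continuous on bounded sets.

They hold for $g=\frac12\|\cdot\|^2$ in Hilbert spaces and in $L^p$, $1<p\le2$.

**Lemma 2.1** (see [18]) *Let $K$ be nonempty, closed and convex. Then $D(\cdot,x)$ has a unique minimizer $\hat x=\Pi_K(x)$ on $K$, and for $v\in K$,*

$$\langle g'(x)-g'(\hat x),v-\hat x\rangle\le0,\qquad D(v,\hat x)+D(\hat x,x)\le D(v,x).\tag{2}$$

**Definition 2.1** A point $x^*\in C$ is a *point of continuity* of $C$ if every sequence in $C$ that converges weakly to $x^*$ converges strongly. The set $C$ is *boundedly compact* if its closed bounded subsets are norm compact.

By reflexivity, $C$ is boundedly compact if and only if all its points are points of continuity.

When working at a given $x^*\in C$, we translate it to $0$ and subtract an affine function from $g$, so that $g(0)=0$ and $g'(0)=0$. This does not affect the algorithms considered below.

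Let $U$ be the closed unit ball. Let $\omega$ be the modulus of continuity of $g'$ on $4U$, and let $G\ge1$ bound $\|g'\|_*$ there. Then

$$\alpha\|x-y\|^2\le D(y,x)\le\|x-y\|\,\omega(\|x-y\|),\qquad x,y\in4U.\tag{3}$$

Put $V(x)=D(0,x)$, and denote the affine function tangent to $g$ at $x$ by

$$\ell_x(v)=g(v)-D(v,x)=\langle g'(x),v\rangle-V(x).\tag{4}$$

Thus $\ell_x\le g$ and $\ell_x(x)=g(x)$. The inequality $D(v,x')\le D(v,x)$ is equivalent to $\ell_{x'}(v)\ge\ell_x(v)$.

Finally, put $\psi(s)=7\omega\big(s+\sqrt{s\omega(s)/\alpha}\big)$, so that $\psi(s)\to0$ as $s\to0$.

**Lemma 2.2** *Let $x,x',y\in2U$ satisfy $\|x-y\|\le s$ and $\ell_{x'}(y)\ge\ell_x(y)$. Then*

$$\|g'(x')-g'(x)\|_*\le\psi(s),\qquad \sup_U|\ell_{x'}-\ell_x|\le\psi(s).$$

*In particular, $|V(x')-V(x)|\le\psi(s)$.*

*Proof* By (3), $\alpha\|x'-y\|^2\le s\omega(s)$. Hence $d=\|x'-x\|\le s+\sqrt{s\omega(s)/\alpha}$, which gives the first bound. For $v\in U$,

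$$|\ell_{x'}(v)-\ell_x(v)|=|\langle g'(x')-g'(x),v-x\rangle-D(x,x')|\le3\omega(d)+4\omega(d).\qquad\square$$

By *weights* we mean a finitely supported nonnegative sequence with sum at most $1$.

**Lemma 2.3** *Suppose that $C$ is separable and that $0\in C$ is not a point of continuity. There are sequences $(w_m)$ and $(q_n)$ in $C\cap U$ with the following properties.*

1. *$w_m\rightharpoonup0$, and $(q_n)$ is dense in $C\cap U$.*
2. *The vectors $q_1,q_2,\dots,w_1,w_2,\dots$ are linearly independent. For each $n$ there is $L_n$ such that all coordinates of any $y\in\operatorname{span}\{q_1,\dots,q_n,w_1,w_2,\dots\}$ have absolute value at most $L_n\|y\|$.*
3. *Weights $(a_m)$ with maximum $\bar a$ satisfy $\alpha\|\sum a_mw_m\|^2\le\bar a+\omega(\bar a)$.*
4. *For each $\varepsilon>0$ there is an integer $\nu(\varepsilon)$ such that, whenever $\|\xi\|_*\le G$, at most $\nu(\varepsilon)$ indices satisfy $|\langle\xi,w_m\rangle|>\varepsilon$.*

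*These properties pass to subsequences of $(w_m)$ with the same constants.*

*Proof* After scaling, $C\cap U$ contains a weakly null sequence bounded away from $0$. By compactness and weak convergence, we can pass to a subsequence such that

$$|\langle g'(y),w_m\rangle|\le2^{-m}\quad\text{for }y\in\operatorname{conv}\{0,w_1,\dots,w_{m-1}\}.$$

Adding one term at a time and using (3), we get

$$g\Big(\sum a_mw_m\Big)\le\sum a_m\big(2^{-m}+\omega(a_m)\big).$$

This gives property 3. If $\langle\xi,w_m\rangle>\varepsilon$ for $d$ indices, averaging them yields $\alpha\varepsilon^2\le G^2(1/d+\omega(1/d))$, which bounds $d$. The same applies to $-\xi$, and property 4 follows.

By the Bessaga–Pełczyński selection principle [19], a weakly null sequence bounded away from zero has a basic subsequence. The coordinate functionals of this subsequence are uniformly bounded. Keep only its even terms, and let $Y$ be their closed span.

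The odd terms are linearly independent modulo $Y$. Hence no subspace $Y+F$ with $\dim F<\infty$ contains $C\cap U$. By convexity, the complement of such a subspace is dense in $C\cap U$. We can therefore choose inductively a dense sequence $(q_n)$ that is linearly independent modulo $Y$. Each sum $Y\oplus\operatorname{span}\{q_1,\dots,q_n\}$ is topological, which gives property 2. $\square$

Write

$$\Gamma_n=\operatorname{conv}\{0,q_1,\dots,q_n,w_1,w_2,\dots\}\subset C\cap U.$$

**Lemma 2.4** *Given positive numbers $\varepsilon_n$, we can replace $(w_m)$ by a subsequence such that, for every $n$,*

$$|\langle g'(y),w_m\rangle|\le\varepsilon_n\quad\text{if }m>n,\ y\in\Gamma_n,\text{ and the }w_m\text{-coordinate of }y\text{ is }0.\tag{5}$$

*Proof* Let $Z\subset U$ be compact and $\varepsilon>0$. We claim that every infinite set of indices has an infinite subset $J$ such that

$$\Big|\Big\langle g'\Big(z+\sum_{l\in J\setminus\{m\}}a_lw_l\Big),w_m\Big\rangle\Big|\le\varepsilon$$

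for all $m\in J$, all $z\in Z$ and all weights $a$.

By Lemma 2.3(3), there is $d$ such that discarding all but the $d$ largest weights changes this expression by at most $\varepsilon/3$. For $\mathbf m=(m_0<\dots<m_d)$, put

$$F_{\mathbf m}(z,a,k)=\Big\langle g'\Big(z+\sum_{l\ne k}a_lw_{m_l}\Big),w_{m_k}\Big\rangle,$$

where $z\in Z$, $a=(a_0,\dots,a_d)$ are weights, and $0\le k\le d$. These functions form a bounded equicontinuous family on a compact set. They can thus be divided into finitely many classes of uniform diameter at most $\varepsilon/3$. Ramsey's theorem gives an infinite $J$ for which all $F_{\mathbf m}$ with $\mathbf m\subset J$ lie in one class.

Fix $(z,a,k)$. Choose $m_l\in J$ for $l\ne k$, leaving more than $\nu(\varepsilon/3)$ possible values in $J$ for $m_k$. By Lemma 2.3(4), one of them gives $|F_{\mathbf m}(z,a,k)|\le\varepsilon/3$. Hence $|F_{\mathbf m}|\le2\varepsilon/3$ for all $\mathbf m\subset J$, proving the claim.

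Now diagonalize. Once $n$ terms have been selected, apply the claim to the remaining indices, with $\varepsilon=\varepsilon_n$ and with $Z$ the convex hull of these terms and $0,q_1,\dots,q_n$. Select all later terms from the resulting set. $\square$

## 3 Algorithm and construction of the example

The following is Algorithm 3.1 of [5].

**Algorithm 3.1** Fix $x^0\in C$ and $\gamma,\sigma\in(0,1)$. For $k=0,1,\dots$, do the following.

Step 1. Put $p^k=\Pi_C\big((g')^{-1}(g'(x^k)-T(x^k))\big)$. Stop if $p^k=x^k$.

Step 2. Let $t_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y^k=x^k+t_k(p^k-x^k)$ satisfies

$$\langle T(x^k)-T(y^k),x^k-p^k\rangle\le\sigma D(p^k,x^k).$$

Step 3. Put $H_k=\{v:\langle T(y^k),v-y^k\rangle\le0\}$ and $x^{k+1}=\Pi_{C\cap H_k}(x^k)$.

Call $T$ *admissible* if it is monotone and uniformly continuous on bounded sets, and $S\ne\emptyset$. Such operators satisfy all the assumptions of [5]. The line search is finite by continuity, and $S\subset C\cap H_k$ by monotonicity. By (2),

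$$\langle T(x^k)+g'(p^k)-g'(x^k),v-p^k\rangle\ge0\quad\text{for all }v\in C.\tag{6}$$

In particular, the algorithm stops only at a solution. The next two lemmas follow the standard analysis in [1, 3, 5].

**Lemma 3.1** *For admissible $T$, every completed iteration satisfies*

$$\langle T(y^k),x^k-y^k\rangle\ge\alpha t_k\|x^k-p^k\|^2>0,\tag{7}$$

$$\|x^k-y^k\|\le\|x^k-p^k\|\le\alpha^{-1}\min\{\|T(x^k)\|_*,\|T(y^k)\|_*\}.\tag{8}$$

*Moreover, $x^{k+1}$ lies on the boundary of $H_k$.*

*Proof* Taking $v=x^k$ in (6) gives

$$\langle T(x^k),x^k-p^k\rangle\ge D(p^k,x^k)+D(x^k,p^k).$$

Step 2 then gives $\langle T(y^k),x^k-p^k\rangle\ge D(x^k,p^k)$. Now (7) and (8) follow from (H2).

If $x^{k+1}$ were interior to $H_k$, it would minimize $D(\cdot,x^k)$ on $C$ locally, hence globally. Then $x^{k+1}=x^k$, contrary to (7). $\square$

**Lemma 3.2** *For admissible $T$, every infinite run is bounded, and its weak cluster points belong to $S$.*

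*Proof* Apply (2) with $v\in S$. It shows that $(x^k)$ is bounded and $x^{k+1}-x^k\to0$. Since $T$ is bounded on bounded sets, (8) shows that $(p^k)$, $(y^k)$ and $(T(y^k))$ are bounded. As $x^{k+1}\in H_k$, (7) yields $t_k\|x^k-p^k\|^2\to0$.

Suppose that $\|x^k-p^k\|\ge\varepsilon>0$ along a subsequence. There $t_k\to0$, and the last rejected trial point $\bar y^k$ satisfies $\bar y^k-x^k\to0$. Uniform continuity gives

$$\sigma\alpha\varepsilon^2\le\langle T(x^k)-T(\bar y^k),x^k-p^k\rangle\to0,$$

a contradiction. Thus $x^k-p^k\to0$. By (6) and monotonicity, $\liminf_k\langle T(v),v-x^k\rangle\ge0$ for every $v\in C$. All weak cluster points therefore lie in $S_D=S$. $\square$

*From here through Theorem 4.1, $C$ is separable and $0\in C$ is not a point of continuity.*

We construct nested convex sets that will approximate the sublevel sets of our function. Stage $n$ has three phases. The first draws the iterates towards $\Gamma_n$. The second turns finitely many generators of $\Gamma_n$ into $w_n$, and the third turns $w_n$ into $w_{n+1}$.

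**Construction 3.1** Put $r_0=\min\{\alpha,1\}$, and write

$$B(r)=\{x\in\mathbb B:g(x)\le r\},\qquad[\Lambda,r]=\overline{\operatorname{conv}}(\Lambda\cup B(r)),\qquad b_n=r_n/G.$$

Whenever $0<r_n\le r_0$, we have $b_nU\subset B(r_n)\subset U$.

*Parameters.* For $n=1,2,\dots$, choose $\delta_n,\mu_n,\eta_n,\varepsilon_n,\beta_n,h_n,r_n,\theta_n,\tau_n$, in this order. Each is a negative integer power of $2$ and at most half of the preceding term of its own sequence, if there is one. Each is also small enough to satisfy the corresponding condition below.

- (c1) $V(x)\le\delta_n$ implies $\|x\|\le b_{n-1}/4$ and $\|g'(x)\|_*\le r_{n-1}/4$.
- (c2) $\mu_n\le\delta_n/4$ and $4\big(2n+\nu(\delta_n/4)\big)L_n\sqrt{\mu_n/\alpha}\le1$.
- (c3) $\eta_n\le\min\{b_{n-1}/12,\sqrt{\mu_n/\alpha}\}$ and $24\omega(3\eta_n)\le\mu_n/16$.
- (c4) $3\varepsilon_n\le\alpha\eta_n^2$ and $20\varepsilon_n\le\eta_n\mu_n/16$.
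- (c5) $\beta_n\le\eta_n$ and $\omega(2\beta_n)\le\varepsilon_n$.
- (c6) $3h_n\le\beta_n$, $\psi(3h_n)\le\varepsilon_n$ and $24\omega(3h_n)\le\beta_n\varepsilon_n$.
- (c7) $r_n\le\delta_n$ and $\sqrt{r_n/\alpha}<h_n/2$.
- (c8) $G\theta_n\le r_n/8$ and $3\omega(3\theta_n)\le r_n/16$.
- (c9) $\tau_n\le\min\{h_n/2,\theta_n/8\}$, and $s_n:=5\tau_n/b_n$ satisfies $s_n\le\theta_n^2$, $Gs_n\le\theta_nr_n/16$ and $\psi(s_n)\le r_n/4$.

These choices depend on $(w_m)$ only through $L_n$ and $\nu$. We may therefore apply Lemma 2.4 afterwards and assume (5).

*Sets.* For $0\le t\le1$, define

$$\Gamma_n(t)=\operatorname{conv}\Big(\{0,w_n,w_{n+1},\dots\}\cup\big\{(1-t)u+tw_n:u\in\{q_1,\dots,q_n,w_1,\dots,w_{n-1}\}\big\}\Big),$$

$$W_n(t)=\operatorname{conv}\{0,(1-t)w_n+tw_{n+1},w_{n+1},w_{n+2},\dots\}.$$

Both families decrease with $t$. Every point of the set at $t$ is within $2(t'-t)$ of a point of the set at $t'\ge t$. Also,

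$$\Gamma_n(0)=\Gamma_n,\qquad\Gamma_n(1)=W_n(0),\qquad W_n(1)=W_{n+1}(0).$$

Stage $n$ consists of three consecutive finite lists.

- *Phase 1:* the sets $[\Gamma_n,r]$, where $r$ decreases from $r_{n-1}$ to $r_n$, both included, and each value is at least $1-\tau_n$ times the previous one.
- *Phase 2:* the sets $[\Gamma_n(t),r_n]$, for $t=0,\tau_n,2\tau_n,\dots,1$.
- *Phase 3:* the sets $[W_n(t),r_n]$, for the same values of $t$.

Concatenate all stages into a sequence $K_1,K_2,\dots$, and put

$$\Omega_i=K_1\cap\dots\cap K_i.$$

If $K_i$ was listed as $[\Lambda,r]$, call $\Lambda$ the *core* of the index $i$ and put $\rho_i=r$.

**Lemma 3.3** *We have $\bigcap_i\Omega_i=\{0\}$. For $i$ in stage $n$,*

$$B(\rho_i)\subset\Omega_i\subset[\Gamma_n,\rho_i]\subset U,\qquad(1+\tau_n)\Omega_i\subset(1+s_n)\Omega_{i+1}.\tag{9}$$

*Proof* If $x\in\bigcap_i\Omega_i$ and $\xi\in\mathbb B^*$, the last set of stage $n$ gives

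$$|\langle\xi,x\rangle|\le\sup_{m>n}|\langle\xi,w_m\rangle|+\|\xi\|_*\sqrt{r_n/\alpha}\to0.$$

Thus $x=0$. The first three inclusions in (9) are immediate.

Each point of $K_i$ is within $2\tau_n$ of $K_{i+1}$. In Phase 1 this follows from $(1-\tau_n)B(r)\subset B((1-\tau_n)r)$. In the other phases it follows from the bound on the motion of the cores. At junctions between phases or stages, $K_i\subset K_{i+1}$.

Since $b_nU\subset K_{i+1}$, we obtain $K_i\subset(1+2\tau_n/b_n)K_{i+1}$. Hence $\Omega_i\subset(1+2\tau_n/b_n)\Omega_{i+1}$. Finally, $(1+\tau_n)(1+2\tau_n/b_n)\le1+s_n$. $\square$

For $i$ in stage $n$, put $d_i=\tau_nb_n/2$. Then

$$\Omega_i+2d_iU\subset(1+\tau_n)\Omega_i.\tag{10}$$

**Lemma 3.4** *There are a convex Fréchet differentiable function $f:\mathbb B\to[0,\infty)$, vanishing exactly at $0$, and positive numbers $\kappa_i\downarrow0$, such that:*

1. *$f'$ is uniformly continuous on bounded sets, and is Lipschitz if $g'$ is Lipschitz;*
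2. *$f\le\kappa_i$ on $\Omega_i$;*
3. *$f(y)\le\kappa_i$ implies $\operatorname{dist}(y,\Omega_i)\le d_i$ and $\|f'(y)\|_*\le d_i/i$.*

*Proof* The function $\varphi_i(x)=\min_{v\in\Omega_i}g(x-v)$ is convex, vanishes on $\Omega_i$, and satisfies

$$\alpha\operatorname{dist}(x,\Omega_i)^2\le\varphi_i(x)\le g(x).$$

If $v$ attains the minimum at $x$, then

$$\varphi_i(x+e)\le\varphi_i(x)+\langle g'(x-v),e\rangle+D(x-v+e,x-v).\tag{11}$$

Together with convexity, this shows that $\varphi_i$ is Fréchet differentiable, with $\varphi_i'(x)=g'(x-v)$. For $\|e\|=\|x-y\|=t$, convexity and (11) give

$$\langle\varphi_i'(y)-\varphi_i'(x),e\rangle\le\varphi_i(y+e)-\varphi_i(x)-\langle\varphi_i'(x),y+e-x\rangle\le2t\,\tilde\omega(2t).$$

Here $\tilde\omega$ is the modulus of continuity of $g'$ on a sufficiently large ball, independent of $i$. Thus every sum $f=\sum c_i\varphi_i$ with $c_i>0$ and $\sum c_i\le1$ has property 1 and vanishes exactly at $0$. Summing (11) and using $f\ge0$, we also obtain

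$$\|f'(y)\|_*\le f(y)/t+\omega(t),\qquad y\in2U,\quad0<t\le1.$$

Set $c_1=1/2$ and $\kappa_0=1$. Given $c_i$, choose $0<\kappa_i\le\kappa_{i-1}/2$ with

$$\kappa_i\le\alpha c_id_i^2,\qquad\inf_{0<t\le1}\big(\kappa_i/t+\omega(t)\big)\le d_i/i.$$

Then put $c_{i+1}=\frac12\min\{c_i,\kappa_i/G\}$. The two displayed conditions give property 3. On $\Omega_i$ we have $f\le G\sum_{l>i}c_l\le\kappa_i$, which is property 2. $\square$

## 4 Convergence and nonconvergence of the algorithm

Every run for $T=f'$ that approaches $0$ will contain a sequence of the following kind.

**Definition 4.1** A *chain* is a sequence $(x_i)_{i\ge i_0}$ in $C\setminus\{0\}$ such that, for $i$ in stage $n$,

$$x_i\in(1+\tau_n)\Omega_i,\qquad\ell_{x_{i+1}}\ge\ell_{x_i}\ \text{ on }C\cap\Omega_{i+1}.$$

By nestedness, a chain satisfies $\ell_{x_i}\ge\ell_{x_j}$ on $C\cap\Omega_i$ for all $j\le i$. In particular, $V(x_i)$ is nonincreasing. By (9), the point $x_i/(1+s_n)$ lies in $C\cap\Omega_{i+1}$. Lemma 2.2 and (c9) therefore give

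$$\sup_U|\ell_{x_{i+1}}-\ell_{x_i}|\le r_n/4\quad\text{for }i\text{ in stage }n.\tag{12}$$

The next two lemmas together show that no chain converges strongly to $0$.

**Lemma 4.1** *If a chain converges strongly to $0$, then for some $N$ it satisfies $V(x_i)>\delta_N$ at the first index of Phase 2 of stage $N$.*

*Proof* If $x_i\in\Omega_{i+1}$, then $D(x_i,x_{i+1})\le0$, so $x_{i+1}=x_i$. This cannot hold for all large $i$, since $\bigcap\Omega_i=\{0\}$. Choose $i_1$ with $x_{i_1}\in U\setminus\Omega_{i_1+1}$. Then

$$\ell_{x_{i_1}}(x_{i_1})=g(x_{i_1})>\rho_{i_1+1}\ge\rho_{i_1}/2.$$

The sequence $(q_n)$ is dense in $C\cap U$, and $\theta_n\to0$. Hence there is $N$, larger than the stage of $i_1$, such that $Q=(1-\theta_N)\Gamma_N$ satisfies $\sup_Q\ell_{x_{i_1}}>\rho_{i_1}/2$.

We prove by induction that

$$\sup_Q\ell_{x_i}>\tfrac12\max\{\rho_i,r_{N-1}\}\tag{13}$$

from $i_1$ through the last index of Phase 1 of stage $N$. Suppose that (13) holds at an index $i$ before this last one, in stage $n\le N$. Put $r=\max\{\rho_i,r_{N-1}\}$, so that $r\ge r_n$. It suffices to prove $\sup_Q\ell_{x_{i+1}}>r/2$.

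If $\sup_Q\ell_{x_i}>3r/4$, this follows from (12). Assume instead that $\sup_Q\ell_{x_i}\le3r/4$.

Since $(1-\theta_n)\Gamma_n\subset Q$, condition (c8) gives $\ell_{x_i}\le r$ on $\Gamma_n$. Also, $\ell_{x_i}\le g\le r$ on $B(r)$. As $x_i\in(1+s_n)[\Gamma_n,r]$, it follows that

$$g(x_i)=\ell_{x_i}(x_i)\le r+Gs_n.$$

Choose $v\in Q$ with $\ell_{x_i}(v)>r/2$, and put $z=(1-\theta_n)x_i+\theta_nv\in C$. By (3), (c8) and (c9),

$$\begin{aligned}g(z)&=\ell_{x_i}(z)+D(z,x_i)\\&\le(1-\theta_n)(r+Gs_n)+\tfrac34\theta_nr+3\theta_n\omega(3\theta_n)\le(1-\theta_n/8)r.\end{aligned}$$

We check that $z\in\Omega_{i+1}$.

*Case 1: $n<N$.* Here $r=\rho_i$, so $g(z)\le(1-\tau_n)\rho_i\le\rho_{i+1}$. Apply (9).

*Case 2: $n=N$.* Here $r=r_{N-1}$ and $\Omega_{i+1}\supset B(r_{N-1})\cap K_{i+1}$. We have $z\in B(r_{N-1})$. Moreover, $x_i\in(1+s_N)K_{i+1}$ and $v\in(1-\theta_N)K_{i+1}$. Since

$$(1-\theta_N)(1+s_N+\theta_N)\le1-\theta_N^2+s_N\le1,$$

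we also have $z\in K_{i+1}$.

The affine function $\ell_{x_{i+1}}-\ell_{x_i}$ is thus nonnegative at $z$. It is nonpositive at $x_i$, so it is nonnegative at $v$. This proves (13).

One more application of (12) shows that, at the first index of Phase 2,

$$\|g'(x_i)\|_*\ge\sup_Q\ell_{x_i}>r_{N-1}/4.$$

By (c1), $V(x_i)>\delta_N$. $\square$

If the cores were cones, turning them slowly would hardly decrease $V$. They are not cones, because their coordinate sums are bounded by $1$, and this bound can be attained arbitrarily close to $0$. The next proof shows that any decrease of $V$ removes the small coordinates. After that, the bound on the sum no longer matters.

**Lemma 4.2** *If a chain satisfies $V(x_i)>\delta_N$ at the first index of Phase 2 of stage $N$, it does not converge strongly to $0$.*

*Proof* Suppose that it does.

*Step 1: a coarser sequence.* Mark the indices in Phase 2 of stage $N$, and in Phase 3 of each stage $n\ge N$, at which $t$ is a multiple of that stage's $h_n$. Stage $n$ has at most $4/h_n$ marked indices. Each point in the core of one of them is within $2h_n$ of a point in the core of the next marked index.

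If $i$ is marked and has core $\Lambda$, then

$$\Lambda\cap b_{N-1}U\subset C\cap\Omega_i.\tag{14}$$

Indeed, the sets $K_l$ before stage $N$ contain $B(r_{N-1})$, and the remaining ones with $l\le i$ contain $\Lambda$.

Let $i^*$ be the first index with $V(x_{i^*})\le\delta_N$. Put $u_0=x_{i^*}$, and assign to it the last marked index not exceeding $i^*$. Let $u_1,u_2,\dots$ be the terms at the marked indices after $i^*$.

Let $n(j)$ be the stage of the marked index of $u_j$. Let $\Lambda_j$ be the core of the marked index of $u_{j+1}$. Put $\xi_j=g'(u_j)$ and $V_j=V(u_j)$. By (12), (c7) and (c1),

$$V_0\ge\delta_N/2,\qquad V_j\downarrow0,\qquad\|u_j\|\le b_{N-1}/4.$$

By (14),

$$\ell_{u_k}\ge\ell_{u_j}\quad\text{on }\Lambda_{k-1}\cap b_{N-1}U,\qquad j<k.\tag{15}$$

Write $n=n(j)$. The distance from $u_j$ to the core of its own marked index is at most $\tau_n+\sqrt{r_n/\alpha}<h_n$. We can therefore choose $y_j\in\Lambda_j$ with $\|u_j-y_j\|\le3h_n$. Then $\|y_j\|\le b_{N-1}$, and (15), Lemma 2.2 and (c6) give

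$$\|\xi_{j+1}-\xi_j\|_*\le\varepsilon_n,\qquad0\le V_j-V_{j+1}\le\varepsilon_n.\tag{16}$$

Put $m_j=N$ if $\Lambda_j$ comes from Phase 2, and $m_j=l+1$ if it comes from Phase 3 of stage $l$. The integers $m_j$ are nondecreasing, $m_j\ge n(j)$, and $\Lambda_j\subset\Gamma_N\subset\Gamma_{n(j)}$.

Every nonzero generator of $\Lambda_j$ has coordinate sum $1$. Hence a nonnegative combination of these generators belongs to $\Lambda_j$ exactly when its coordinate sum is at most $1$. For $m>m_j$, the vector $w_m$ is a generator, and no other generator involves it.

Define

$$I=\{m:\langle\xi_0,w_m\rangle>\delta_N/4\},\qquad E_j=\sup\{\langle\xi_j,w_m\rangle:m>m_j,\ m\notin I\}.$$

Then $|I|\le\nu(\delta_N/4)$ and $E_0\le\delta_N/4$. Also, $E_j\ge0$ because $w_m\rightharpoonup0$.

*Step 2: a decrease of $V$ forces a decrease of $E$.* Put $e_n=6h_n\omega(3h_n)/\beta_n$. By (c6),

$$\sum_{j:\,n(j)=n}e_n\le\varepsilon_n.\tag{17}$$

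We claim that, with $n=n(j)$,

$$E_{j+1}\le\max\{3\varepsilon_n,\ E_j-(V_j-V_{j+1})+e_n\}.\tag{18}$$

Fix $m>m_j$. If $\langle\xi_j,w_m\rangle\le2\varepsilon_n$, then $\langle\xi_{j+1},w_m\rangle\le3\varepsilon_n$ by (16).

Otherwise, the $w_m$-coordinate of $y_j$ is at least $\beta_n$. If it were smaller, deleting it would give a point of $\Gamma_n$ within $2\beta_n$ of $u_j$. Then (5) and (c5) would imply $\langle\xi_j,w_m\rangle\le2\varepsilon_n$.

Consequently, $v=(1+\beta_n)y_j-\beta_nw_m$ belongs to $\Lambda_j$. Its norm is at most $b_{N-1}/4+3\eta_n\le b_{N-1}$. For the affine function $\Delta=\ell_{u_{j+1}}-\ell_{u_j}$, inequality (15) gives $\Delta(v)\ge0$. Hence

$$\beta_n\Delta(w_m)\le(1+\beta_n)\Delta(y_j)\le2D(y_j,u_j)\le\beta_ne_n.$$

Since $\Delta(w_m)=\langle\xi_{j+1}-\xi_j,w_m\rangle+V_j-V_{j+1}$, taking suprema proves (18).

Induction in (18), together with (17), yields

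$$E_j\le\max\{3\varepsilon_N,\ E_0-V_0+V_j\}+2\varepsilon_N.$$

Let $j_1$ be the first index with $V_{j_1}\le\mu_N$. By (c2), $j_1\ge1$ and $E_0-V_0+V_{j_1}\le0$. Thus $E_{j_1}\le5\varepsilon_N$. Using (16) and (c4), we obtain

$$V_{j_1}-E_{j_1}\ge\mu_N-6\varepsilon_N\ge\mu_N/2.\tag{19}$$

*Step 3: when $E$ is small, $V$ hardly decreases.* For each $n$, divide the indices $j\ge j_1$ with $n(j)=n$ into at most $4/\eta_n$ consecutive blocks, each with at most $\eta_n/h_n$ members. Consider one block $[j',j'')$. We claim that

$$j\in[j',j''),\quad E_j\le4\varepsilon_n\quad\Longrightarrow\quad V_j-V_{j''}\le6\eta_n\omega(3\eta_n).\tag{20}$$

Write $y_j=y'+y''$, where $y''$ collects the $w_m$-coordinates with $m>m_j$ and $m\notin I$. By (H2) and (5),

$$2\alpha\|y''\|^2\le\langle g'(y_j)-g'(y'),y''\rangle\le E_j+\omega(3h_n)+\varepsilon_n\le6\varepsilon_n.$$

Thus $\|y''\|\le\eta_n$ by (c4).

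The vector $y'$ has at most $2N+|I|$ nonzero coordinates. Each is at most $L_N\|y_j\|\le2L_N\sqrt{\mu_N/\alpha}$. By (c2), their sum is at most $1/2$. Therefore $2y'\in\Lambda_j$.

The bound on the motion of the cores provides a vector $v$ with $2v\in\Lambda_{j''-1}$ and $\|2v-2y'\|\le2\eta_n$. Then $\|v-u_j\|\le3\eta_n$, and $\|2v\|\le b_{N-1}$ by (c3). For $\Delta=\ell_{u_{j''}}-\ell_{u_j}$, inequality (15) gives $\Delta(2v)\ge0$. Hence

$$V_j-V_{j''}=\Delta(0)=2\Delta(v)-\Delta(2v)\le2D(v,u_j)\le6\eta_n\omega(3\eta_n),$$

which proves (20).

*Step 4: summation.* Put $\Phi_j=V_j-E_j$. If $E_j>4\varepsilon_n$, then (16) and (18) give $\Phi_{j+1}\ge\Phi_j-e_n$.

Apply this in a block $[j',j'')$ until the first index $j$ with $E_j\le4\varepsilon_n$, if there is one. From that index, (20) bounds the decrease of $V$, while (18) gives $E_{j''}\le4\varepsilon_n+(j''-j)e_n$. In either case, (17) and $E_j\ge0$ imply

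$$\Phi_{j''}\ge\Phi_{j'}-6\eta_n\omega(3\eta_n)-5\varepsilon_n.$$

By (c3) and (c4), these losses over the blocks of stage $n$ total at most

$$24\omega(3\eta_n)+20\varepsilon_n/\eta_n\le\mu_n/8.$$

Over all stages $n\ge N$ they total at most $\mu_N/4$. By (19), $V_j\ge\Phi_j\ge\mu_N/4$ at the end of every block. This contradicts $V_j\to0$. $\square$

We now pass from chains to algorithms.

**Theorem 4.1** *Let $C$ be separable, let $0\in C$ not be a point of continuity, and let $f$ be the function of Lemma 3.4. Suppose that $x^k\in C\setminus\{0\}$ and $y^k\in C$, $k\ge0$, satisfy:*

1. *$D(v,x^{k+1})\le D(v,x^k)$ whenever $v\in C$ and $f(v)\le\min_{l\le k}f(y^l)$;*
2. *$\|x^k-y^k\|\le M\|f'(y^k)\|_*$ for some constant $M$;*
3. *$\inf_kf(y^k)=0$.*

*Then $\inf_k\|x^k\|>0$.*

*Proof* Since $f'(0)=0$, condition 2 implies $y^k\ne0$, so $f(y^k)>0$. Let $k_i$ be the first $k$ with $f(y^k)\le\kappa_i$. These integers exist, are nondecreasing and tend to infinity.

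By condition 1 and Lemma 3.4(2), every step with $k<k_i$ satisfies $\ell_{x^{k+1}}\ge\ell_{x^k}$ on $C\cap\Omega_i$. By condition 2 and Lemma 3.4(3), $\operatorname{dist}(x^{k_i},\Omega_i)\le2d_i$ for $i\ge M$. In view of (10), the points $x_i=x^{k_i}$ form a chain for large $i$.

Lemmas 4.1 and 4.2 show that this chain does not converge strongly to $0$. Hence $V(x^{k_i})$ does not tend to $0$. Condition 1 with $v=0$ shows that $V(x^k)$ is nonincreasing, so $\inf_kV(x^k)>0$. The conclusion follows because $V$ is continuous and $V(0)=0$. $\square$

The following is our main result.

**Theorem 4.2** *Let $g$ satisfy (H1)–(H5), let $C$ be separable, closed and convex, and let $x^*\in C$.*

*(a) Suppose that $x^*$ is a point of continuity of $C$. For every admissible $T$ with $S=\{x^*\}$, every run of Algorithm 3.1 stops at $x^*$ or converges strongly to it.*

*(b) Suppose that $x^*$ is not a point of continuity of $C$. There is a convex Fréchet differentiable $f:\mathbb B\to\mathbb R$ such that $T=f'$ is admissible, $S=S_D=\{x^*\}$, and the following holds. For every $x^0\in C\setminus\{x^*\}$ and all $\gamma,\sigma\in(0,1)$, Algorithm 3.1 generates an infinite sequence with*

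$$x^k\rightharpoonup x^*,\qquad\inf_k\|x^k-x^*\|>0.$$

*If $g'$ is Lipschitz, then so is $T$.*

*Proof* Whenever $T$ is admissible and $S=\{x^*\}$, Lemma 3.2 shows that infinite runs converge weakly to $x^*$. This proves (a).

For (b), normalize so that $x^*=0$, and take $f$ from Lemma 3.4. Its only minimizer on $C$ is $0$. Thus $T=f'$ is admissible and $S=S_D=\{0\}$.

If $x^k\ne0$, the algorithm does not stop, and (7) gives $y^k\ne0$. By convexity,

$$\langle f'(y^k),0-y^k\rangle\le-f(y^k)<0.$$

So $0$ is interior to $H_k$, and Lemma 3.1 gives $x^{k+1}\ne0$. The run is therefore infinite, and it converges weakly to $0$.

Convexity also gives $\{f\le f(y^k)\}\subset H_k$. Hence (2) yields condition 1 of Theorem 4.1, and (8) yields condition 2.

Suppose that $\inf_k\|x^k\|=0$. Along a subsequence, $x^k\to0$ and $f'(x^k)\to0$, so $y^k\to0$ by (8). Condition 3 then holds too, and Theorem 4.1 gives a contradiction. $\square$

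**Corollary 4.1** *Let $g$ satisfy (H1)–(H5), and let $C$ be separable. All infinite runs of Algorithm 3.1 converge strongly to a solution, for all admissible $T$, if and only if $C$ is boundedly compact.*

*Proof* Suppose that $C$ is boundedly compact. By Lemma 3.2, an infinite run has a strong cluster point $\bar x\in S$. The sequence $D(\bar x,x^k)$ is nonincreasing and has a subsequence tending to $0$. Thus $x^k\to\bar x$.

Otherwise, some point of $C$ is not a point of continuity, and Theorem 4.2(b) applies. $\square$

**Corollary 4.2** *In the setting of Theorem 4.2(b), the same $f$ gives $\inf_k\|x^k-x^*\|>0$, for every $x^0\in C\setminus\{x^*\}$, for both of the following methods:*

1. *Algorithm 3.1 with $C\cap H_k$ replaced by $C\cap H_0\cap\dots\cap H_k$, as in [2];*
2. *the Bregman proximal point method $x^{k+1}=\operatorname{argmin}_{v\in C}\{\lambda_kf(v)+D(v,x^k)\}$, for any bounded positive sequence $(\lambda_k)$.*

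*Proof* Normalize so that $x^*=0$. For the first method, $0$ is interior to every half-space used. Hence $x^{k+1}=0$ would force $x^k=0$, as in Lemma 3.1. Inequality (8) and condition 1 of Theorem 4.1 remain valid, so the proof of Theorem 4.2(b) gives the conclusion.

For the second method, put $y^k=x^{k+1}$. Optimality gives

$$\langle\lambda_kf'(y^k)+g'(y^k)-g'(x^k),v-y^k\rangle\ge0\quad\text{for all }v\in C.$$

It follows that

$$D(v,y^k)\le D(v,x^k)+\lambda_k\big(f(v)-f(y^k)\big),\qquad2\alpha\|x^k-y^k\|\le\lambda_k\|f'(y^k)\|_*.$$

Thus conditions 1 and 2 of Theorem 4.1 hold, and no iterate is $0$. If $\inf_k\|x^k\|=0$, condition 3 holds as well, a contradiction. $\square$

**Example 4.1** The alternative in Theorem 4.2 does not depend on $g$. For familiar constraints it is easy to decide.

(i) In a separable infinite-dimensional space, no interior point of $C$ is a point of continuity. Thus (b) covers unconstrained minimization, for every $g$ satisfying (H1)–(H5).

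(ii) The positive cone of $\ell_2$ has no points of continuity, since $x^*+e_m\rightharpoonup x^*$ for the unit vectors $e_m$. Thus (b) holds at every point.

(iii) Let $C=\{x\in\ell_2:\|x\|_1\le1\}$. If $\|x^*\|_1=1$, coordinatewise convergence to $x^*$ within $C$ implies convergence in $\ell_1$, so (a) holds. Otherwise, the points $x^*+(1-\|x^*\|_1)e_m$ show that (b) holds.

(iv) Let $C=\{x\in L^p[0,1]:|x|\le1\text{ a.e.}\}$, with $1<p\le2$. If $|x^*|=1$ a.e., then $\|x-x^*\|_1=\int x^*(x^*-x)$ on $C$. Weak convergence therefore gives convergence in $L^1$, and hence in $L^p$, so (a) holds. Otherwise, adding $1-|x^*|$ times the Rademacher functions to $x^*$ shows that (b) holds.

## 5 Conclusion

Under (H1)–(H5), the strong convergence assertion of [5], restricted to monotone operators, holds on a separable feasible set exactly when that set is boundedly compact. For a prescribed unique solution, it holds exactly when the solution is a point of continuity of the set. At any other point, neither convex potential structure nor the choice of parameters or nonoptimal starting point restores the guarantee.

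The positive statements concern monotone operators and are not claimed for quasimonotone ones. Separability is used to choose the dense sequence $(q_n)$. We do not know whether Theorem 4.2(b) holds without it.
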